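# The Exact Exponent for the Number of Regions in Constrained Linear-Quadratic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes over stages $0,\dots,n$ with linear dynamics, quadratic and possibly non-convex stagewise costs, and linear inequality constraints, whose coefficients follow a Markov chain with $l$ states. Chen, Kou, and Wang treat a scalar action with one two-sided constraint. Assuming that the state-action value is strictly convex in the action, they show that the optimal policy is linear on each region of a polyhedral partition, and they bound the number of regions by $3^{(n+1)l^{n+1}}$. Under the same convexity assumption, we extend the partition to vector actions and arbitrary linear constraints and determine its worst-case size. When the state dimension $m\ge2$, the action dimension $p$, the number of constraints and the horizon $n\ge 1$ are fixed, there are $O(l^{E})$ regions, where
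$$E=(m-1)(1+b+\dots+b^{n-1}),\qquad b=\min\{p+1,\,m-1\}.$$
For every such $m$, $p$ and $n$, convex problems with box constraints attain this exponent. For a scalar action, $E=n$ if $m=2$ and $E=(m-1)(2^n-1)$ if $m\ge3$.

*Key words:* Markov chains, Partitioning, Quadratic stochastic programming, Parametric programming, Helly's theorem

## 1. Introduction

An unconstrained linear-quadratic control problem is solved by one linear feedback law per stage. Under linear inequality constraints, that law becomes a table: the state space is divided into polyhedral regions, and each region has its own law. Chen, Kou, and Wang (2018, Theorem 1), henceforth CKW, prove such a result for Markov decision processes (MDPs) whose stagewise costs need not be convex.

CKW close with several open questions, and we answer two of them. The first asks for a tighter bound on the number of regions. Their general bound, $3^{(n+1)l^{n+1}}$, is exponential in the number of scenarios and far exceeds the counts they observe. The second concerns several constraints on the same side of the action, for which they anticipate that quadratic boundaries may appear.

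### 1.1. Background on Partitions

Each step of backward induction performs two operations. Taking the expectation overlays $l$ partitions. Minimizing over the action then bends the boundaries of the overlay. Two bent boundaries can cross many times, so counting hyperplanes does not control the next overlay. A sharp bound has to measure how much bending $p$ action variables can produce.

### 1.2. Main Contribution and Literature Review

The paper makes three contributions.

1. Under the convexity assumption of CKW, the partition is polyhedral for vector actions and arbitrary linear constraints. We also give a necessary and sufficient condition for differentiability of the value function, correcting a claim in their theorem (Theorem 1(i) and (iii)).
2. Under the same assumption, the number of regions is at most $3\kappa(3\kappa l)^E$, where $\kappa=2^q$ and $q$ is the number of constraints per stage (Theorem 1(ii)). For fixed $m,p,q,n$, the partition can be computed in polynomial time (Proposition 1).
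3. The exponent $E$ cannot be lowered for any $m\ge2$, $p\ge1$ and $n\ge1$ once box constraints are allowed (Theorem 2).

The main novelty lies in the second and third items. For jointly convex costs, the polyhedral structure under general constraints is classical; see Louveaux (1980), Bemporad et al. (2002) and, for Markov switching, Patrinos et al. (2014). We label regions by active sets, as this literature does. The usual bound counts subsets of the constraints (Bemporad et al. 2002; see also Li et al. 2026), and on a scenario tree it is exponential in $l^n$.

Polynomial bounds are known in other regimes. Forcier et al. (2024) obtain polynomial-time results for multistage linear problems with random costs when the dimensions, the horizon and the number of constraint scenarios are fixed. Del Pia and Khajavirad (2026) show that the univariate value functions of box-constrained quadratic programs on forests have linearly many pieces. In the opposite direction, Gärtner et al. (2012) and Li et al. (2026) construct one-parameter quadratic programs with exponentially many regions. We know of no earlier determination of the exponent of $l$.

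Several ideas in the proofs are borrowed. The lexicographic argument in Lemma 2 is the one used to prove the fractional Helly theorem (Matoušek 2002, Section 8.1). Multiplying oscillations by composition is familiar from Telgarsky (2016) and is used by Li et al. (2026). Folding a long chain into a shallow tree goes back to Savitch (1970) and appears in the treedepth lower bounds of Eisenbrand et al. (2019). An exponent that doubles with the depth also occurs in the running times of Cslovjecsek et al. (2021).

Section 2 states the model and the theorems. Sections 3 and 4 give two applications. The proofs are in the appendices.

## 2. A Class of Markov Decision Processes

### 2.1. Formulation

The exogenous state $S_i\in\{1,\dots,l\}$ is a Markov chain with transition matrices $P^{(i)}$. The endogenous state is $x_i\in\mathbb R^m$ with $m\ge2$. The action $u_i\in\mathbb R^p$ is chosen after $S_i$ is observed. The problem is
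$$
\begin{aligned}
\min\quad&\mathbb E\Big[\sum_{i=0}^n c_{S_i,i}(x_i,u_i)\Big]\\
\text{s.t.}\quad&D_{S_i,i}u_i\le G_{S_i,i}x_i,\qquad x_{i+1}=A_{S_i,i}x_i+B_{S_i,i}u_i .
\end{aligned}\tag{1}
$$
Each $c_{j,i}$ is a quadratic form, possibly indefinite, and each constraint system has $q$ rows. Constant and linear terms are included by letting the last state coordinate stay equal to one. The model in CKW's Theorem 1 is the case $p=1$, $q=2$, with constraint $F'x\le u\le G'x$.

For $i<n$, call $k$ a *successor* of $(i,j)$ if $P^{(i)}_{jk}>0$. There are no successors at stage $n$. Define
$$
V_i(x,j,u)=c_{j,i}(x,u)+\sum_{k\text{ successor}}P^{(i)}_{jk}J_{i+1}(A_{j,i}x+B_{j,i}u,k),
$$
and let $J_i(x,j)$ be the infimum of $V_i(x,j,u)$ over admissible actions. An action is *admissible* if it satisfies the stage constraint and leads to a state that is feasible for every successor. A state is *feasible* if it has an admissible action. The feasible states form a set $X_{j,i}$, outside which $J_i(\cdot,j)=+\infty$.

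**Assumption 1.** *For all $i$, $j$ and $x$, the function $V_i(x,j,\cdot)$ is strictly convex on the set of admissible actions.*

This is the assumption of CKW. It requires neither the stagewise cost nor the value function to be convex in the state.

We also use the scenario-tree form of the problem. Starting from $(i,j)$, a *plan* $w$ assigns an action to each node of the tree of exogenous paths of positive probability. Eliminating the states gives
$$
J_i(x,j)=\inf_w\{\Phi(x,w):\ \mathcal Dw\le\mathcal Gx\},\tag{2}
$$
where $\Phi$ is a quadratic form and there are $q$ rows for each node. Put
$$\mathcal L(x,w,\lambda)=\Phi(x,w)+\lambda'(\mathcal Dw-\mathcal Gx).$$
A *multiplier* for a feasible plan $w$ is a vector $\lambda\ge0$ that vanishes on the slack rows and satisfies $\nabla_w\mathcal L=0$. Its *shadow price* is $\xi=\nabla_x\mathcal L$.

Throughout, we write
$$
d=m-1,\qquad b=\min\{p+1,d\},\qquad \kappa=2^q,
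$$
$$
E_h=d\sum_{t=0}^{h-1}b^t,\qquad \bar N_h=3\kappa\,(3\kappa l)^{E_h},
$$
with $E_0=0$.

### 2.2. A Simple Case: Two Steps with a Scalar Action

The following informal count shows where the exponent comes from. Let $n=2$, $p=1$ and $d\ge2$. The regions are cones, so the state space has effectively $d$ dimensions.

A stage-1 partition comes from an arrangement of $O(l)$ hyperplanes and has $O(l^d)$ regions. At stage 0 we overlay $l$ such partitions. Each cell of the overlay can be charged to a cell in the overlay of only $d$ of them. There are $O(l^d)$ ways to choose these $d$ partitions, and multiplying their sizes would give the exponent $d+d^2$.

A better count treats the $d$ chosen stage-1 actions as free variables. In the resulting space of dimension $2d$ the boundaries are flat again, and $O(l)$ hyperplanes form only $O(l^{2d})$ cells. The exponent is therefore $d+2d$. Repeating the argument at every stage gives $d+2d+4d+\cdots$.

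### 2.3. The General Case

**Theorem 1.** *Under Assumption 1, the following hold for every stage $i$ and exogenous state $j$.*

*(i) The set $X_{j,i}$ is a polyhedral cone, and each of its points has a unique optimal plan. It is the disjoint union of $n_{j,i}$ convex cones, each defined by finitely many weak or strict linear inequalities. On the closure of the $r$th cone,*
$$u_i^*(x,j)=M_r^{j,i}x,\qquad J_i(x,j)=x'N_r^{j,i}x .$$

*(ii) The number of cones, including those of lower dimension, satisfies*
$$n_{j,i}\le \bar N_{n-i}=3\kappa\,(3\kappa l)^{E_{n-i}} .$$

*(iii) At an interior point $x$ of $X_{j,i}$, the function $J_i(\cdot,j)$ is differentiable if and only if all multipliers of the optimal plan have the same shadow price. This is the case if, at every node of the tree, the rows of $D$ belonging to tight constraints are linearly independent.*

We add two comments. First, no nondegeneracy or recourse condition is needed, and the exponent $E_h$ does not depend on $q$. The regions are the sets on which the optimal plan has a given set of tight rows. Hence the trivial bound $\kappa^{1+l+\dots+l^{n-i}}$ also holds, and it can be the smaller one when $l$ is small.

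Second, CKW assert differentiability throughout the interior of the feasible set. This can fail when infeasibility at a later stage restricts the current action. Take $m=2$, $n=l=p=1$, and costs $u_0^2$ and $u_1^2$, with
$$
x_0^{(1)}\le u_0\le3x_0^{(1)},\qquad x_1=(u_0-x_0^{(2)},\,0),\qquad 0\le u_1\le x_1^{(1)} .
$$
Near the interior point $(1,1)$ we have $J_0(x)=\max\{x^{(1)},x^{(2)}\}^2$, which is not differentiable there. Part (iii) is the corrected statement. It has the form familiar from sensitivity analysis (Bonnans and Shapiro 2000).

The partition can be computed by listing the sets of tight rows, or *active sets*, backward in time. Mitze and Mönnigmann (2020) use a recursion of this kind for deterministic problems.

**Algorithm 1.** For $i=n,\dots,0$ and each $j$:

1. Start with the list containing only the empty tuple.
2. For each successor $k$ in turn, extend every listed tuple by every active set of $(i+1,k)$. Keep an extension if its regions have a common point.
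3. Join each remaining tuple to each subset of the $q$ current rows. Keep the resulting active set if its region is nonempty.

**Proposition 1.** *Under Assumption 1, Algorithm 1 lists the regions of Theorem 1. For each $(i,j)$ it solves at most $2l\bar N_{n-i}^2$ linear programs. For fixed $m,p,q,n$ and rational data, the regions, represented as projections of linear systems, and their coefficients are computable in polynomial time.*

### 2.4. Complexity

The next theorem shows that no other choice of partition can lower the exponent.

**Theorem 2.** *Let $m\ge2$, $p\ge1$, $n\ge1$ and $l\ge2d$. There is an instance of (1) whose stagewise costs are convex, and strictly convex in the action, whose only constraints are $0\le u\le x^{(m)}\mathbf 1$, and which has the following property. For some initial exogenous state $j$, every cover of $X_{j,0}$ by sets on each of which $u_0^*(\cdot,j)$ is linear has at least*
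$$
2^{\,d\,b^{n-1}}\Big\lfloor\frac l{2d}\Big\rfloor^{d}\Big\lfloor\frac l{2b}\Big\rfloor^{E_n-d}\tag{3}
$$
*members. The same holds for covers by sets on each of which $J_0(\cdot,j)$ is quadratic.*

These instances satisfy Assumption 1 and have $q=2p$. Let $N^*$ be the smallest possible number of regions at stage 0, maximized over initial exogenous states and over all instances of given dimensions that satisfy Assumption 1. Theorems 1 and 2 show that, for fixed $m\ge2$, $p\ge1$, $n\ge1$ and $q\ge2p$,
$$
N^*=\Theta\big(l^{E_n}\big)\qquad\text{as } l\to\infty .
$$

## 3. Application One: Scalar Actions

For $p=1$, the instances of Theorem 2 belong to the model of CKW. We therefore obtain the worst case for that model.

**Corollary 1.** *Consider a scalar action with one two-sided constraint, under Assumption 1, with $n\ge1$.*

*(i) If $m=2$, then $N^*\le12(12l)^n$. If $m\ge3$, then $N^*\le12(12l)^{(m-1)(2^n-1)}$. In both cases the exponent of $l$ is the smallest possible.*

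*(ii) If $m\ge3$, $n\ge2$ and $l\ge2(m-1)$, then*
$$l^{(m-1)2^n/6}\le N^*\le l^{\,3(m-1)2^n}.$$

Thus $\log N^*$ has order $m2^n\log l$ in the range of part (ii), whereas the logarithm of the CKW bound has order $nl^{n+1}$. Growth in the horizon is at most singly exponential for $m=2$, the dimension of their single-book order execution problem. It is doubly exponential in the worst case already for $m=3$ and $l=4$, where (3) equals $2^{2^n}$.

## 4. Application Two: Multistage Stochastic Linear Programs

Strict convexity can be dropped from the upper bound when the objective is convex in the plan.

**Corollary 2.** *In place of Assumption 1, suppose that the objective $\Phi$ in (2) is convex in $w$ for every starting pair. Fix $(i,j)$, and suppose that every $x\in X_{j,i}$ has an optimal plan. Then $X_{j,i}$ is the disjoint union of at most $\bar N_{n-i}$ convex cones, on each of which some optimal plan is linear in $x$ and $J_i(\cdot,j)$ is quadratic.*

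A linear cost becomes a quadratic form when multiplied by the constant coordinate. Hence a multistage stochastic linear program of the form (1), with $d$ state variables and bounded actions, has a stage-0 cost-to-go function with at most $\bar N_n$ affine pieces. We do not claim that the exponent is attained by linear programs.

## 5. Conclusion and Future Research

Under Assumption 1, the partition remains polyhedral for arbitrary linear constraints. For fixed dimensions and horizon, its worst-case size is polynomial in the number of exogenous states, with exact degree $E_n$ once box constraints are allowed.

Two questions remain. Our lower bound needs $l\ge2(m-1)$, so the worst case for smaller chains is not determined. It also uses transition probabilities of very different magnitudes, and a smaller bound may hold for well-conditioned or randomly perturbed data.

## References

Bemporad, A., M. Morari, V. Dua, E. N. Pistikopoulos. 2002. The explicit linear quadratic regulator for constrained systems. *Automatica* **38**(1) 3–20.

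Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer.

Chen, N., S. Kou, C. Wang. 2018. A partitioning algorithm for Markov decision processes with applications to market microstructure. *Management Science* **64**(2). References here are to the manuscript version.

Cslovjecsek, J., F. Eisenbrand, M. Pilipczuk, M. Venzin, R. Weismantel. 2021. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. *Proc. European Symposium on Algorithms*.

Del Pia, A., A. Khajavirad. 2026. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.

Eisenbrand, F., C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, S. Onn. 2019. An algorithmic theory of integer programming. arXiv:1904.01361.

Forcier, M., S. Gaubert, V. Leclère. 2024. Exact quantization of multistage stochastic linear problems. *SIAM J. Optim.* **34**(1). arXiv:2107.09566.

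Gärtner, B., M. Jaggi, C. Maria. 2012. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* **3**(1). arXiv:0903.4817.

Li, X., K. Liu, K. You. 2026. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

Louveaux, F. V. 1980. A solution method for multistage stochastic programs with recourse with application to an energy investment problem. *Oper. Res.* **28**(4) 889–902.

Matoušek, J. 2002. *Lectures on Discrete Geometry*. Springer.

Mitze, R., M. Mönnigmann. 2020. A dynamic programming approach to solving constrained linear-quadratic optimal control problems. *Automatica* **120**. arXiv:1910.11231.

Patrinos, P., P. Sopasakis, H. Sarimveis, A. Bemporad. 2014. Stochastic model predictive control for constrained discrete-time Markovian switching systems. *Automatica* **50**(10) 2504–2514.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* **4**(2) 177–192.

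Telgarsky, M. 2016. Benefits of depth in neural networks. *Proc. Conference on Learning Theory*.

## Appendix A: Proofs

We omit the indices $(j,i)$ when they are clear. The set $X$ is a polyhedral cone, because it is the projection of $\{(x,w):\mathcal Dw\le\mathcal Gx\}$.

For a set $I$ of rows of (2), let $\mathcal C_I$ be the set of triples $(x,w,\lambda)$ such that:

- $w$ is feasible at $x$, and the rows in $I$ are tight;
- $\lambda\ge0$, and $\lambda$ vanishes outside $I$;
- $\nabla_w\mathcal L(x,w,\lambda)=0$.

This is a polyhedral cone. Let $\mathcal C_I^\circ$ be the subset on which all rows outside $I$ are slack.

**Lemma 1.** *Under Assumption 1, the following hold for every $(i,j)$.*

*(a) Each $x\in X$ has a unique optimal plan $w^*(x)$. A feasible plan has a multiplier if and only if it equals $w^*(x)$.*

*(b) Let $I_{j,i}(x)$ be the set of rows tight at $w^*(x)$. Each nonempty set $R_I=\{x\in X:I_{j,i}(x)=I\}$ is a convex cone defined by finitely many weak or strict linear inequalities. On its closure, $w^*$ is linear and $J$ is quadratic.*

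*(c) If $x$ and $x+v$ lie in $X$, the one-sided directional derivative $J'(x;v)$ exists and equals the maximum of $\xi'v$ over the shadow prices $\xi$ at $x$.*

*Proof.* We use backward induction and assume the lemma for all successors. At stage $n$ this assumption is vacuous.

(a) Fix $x\in X$. The admissible actions form a nonempty polyhedron $U$. By (b) for the successors, $U$ is covered by finitely many closed polyhedra on each of which $V$ is a quadratic polynomial in $u$. Those of full dimension in $U$ already cover $U$, since their union is closed and dense in $U$.

On each of these polyhedra, strict convexity makes the Hessian positive definite along the affine hull of $U$, so the minimum over the polyhedron is attained. Thus $V$ has a minimizer on $U$, and it is unique. Combining it with the unique optimal plans of the successors gives a unique optimal plan. This plan has a multiplier because the constraints of (2) are linear.

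Conversely, let a feasible plan $w$ have a multiplier $\lambda$. Write $w=(u,(w_k)_k)$ and $\lambda=(\mu,(P_{jk}\lambda_k)_k)$, where $k$ ranges over the successors. With $y=Ax+Bu$,
$$
\mathcal L=c(x,u)+\mu'(Du-Gx)+\sum_kP_{jk}\,\mathcal L_k(y,w_k,\lambda_k).
$$
Hence $\lambda_k$ is a multiplier for $w_k$ at $y$, and $w_k$ is optimal by induction. Let $\xi_k$ be the shadow price of $\lambda_k$. Then
$$
\nabla_uc+D'\mu+B'\sum_kP_{jk}\xi_k=0,\qquad
\xi=\nabla_xc-G'\mu+A'\sum_kP_{jk}\xi_k.\tag{4}
$$
Take $\tilde u\in U$ and put $v=\tilde u-u$. By (c) for the successors, the directional derivative of $V$ at $u$ along $v$ is at least
$$
(\nabla_uc)'v+\sum_kP_{jk}\xi_k'Bv=-\mu'Dv=\mu'(Gx-D\tilde u)\ge0 .
$$
The last equality uses $\mu'Du=\mu'Gx$. Since $V$ is convex on $U$, the action $u$ is optimal, and so $w=w^*(x)$.

(b) By (a), $R_I$ is the projection of $\mathcal C_I^\circ$ onto the $x$-coordinates. It is therefore a convex cone, and Fourier–Motzkin elimination describes it by finitely many weak or strict inequalities.

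If $\mathcal C_I^\circ$ is nonempty, it is dense in $\mathcal C_I$. The closure $\bar R_I$ is then the projection of $\mathcal C_I$. By (a) again, the graph of $w^*$ over $\bar R_I$ is the projection of $\mathcal C_I$ onto $(x,w)$, which is a convex cone. Hence $w^*$ is additive and positively homogeneous on $\bar R_I$, and it extends to a linear map. It follows that $J(x)=\Phi(x,w^*(x))$ is quadratic on $\bar R_I$.

(c) Finitely many closed convex sets $\bar R_I$ cover the segment from $x$ to $x+v$, so one of them contains an initial part of it. On that part, $w^*(x+tv)=w^*(x)+t\omega$ for some $\omega$. For every multiplier $\lambda$ at $x$,
$$
J(x+tv)\ge\mathcal L(x+tv,\,w^*(x)+t\omega,\,\lambda)=J(x)+t\,\xi'v+O(t^2),
$$
because $\nabla_w\mathcal L=0$ at $t=0$. Now choose $\lambda$ with $(x,w^*(x),\lambda)\in\mathcal C_I$. It is supported on rows that stay tight along this part of the segment, so the inequality is an equality. □

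*Proof of Theorem 1(i) and (iii).* Part (i) is Lemma 1(a) and (b).

Let $x$ be an interior point of $X$. If $J$ is differentiable at $x$, Lemma 1(c) gives $\xi'v\le\nabla J(x)'v$ for all $v$, so every shadow price equals $\nabla J(x)$. Conversely, suppose that there is only one shadow price $\xi$. Every point near $x$ lies in a set $\bar R_I$ that contains $x$. Lemma 1(b) and (c) then give $J(x+v)=J(x)+\xi'v+O(\|v\|^2)$.

Finally, if the tight rows of $D$ are independent at every node, then (4) determines $\mu$ and $\xi$ uniquely, working from the leaves to the root. □

The proof of part (ii) uses optimality only through the convexity of the sets $R_I$. A *labeling* is a map from a subset of $\mathbb R^r$ to a finite set such that the preimage of each label is convex. For labelings $\chi_1,\dots,\chi_L$ and $S\subseteq\{1,\dots,L\}$, let $\nu(S)$ be the number of distinct tuples $(\chi_a(z))_{a\in S}$, over all $z$ at which these entries are defined.

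**Lemma 2.** *If $L\ge r\ge1$, then*
$$\nu(\{1,\dots,L\})\le\sum_{|S|=r}\nu(S).$$

*Proof.* For each complete tuple that occurs, choose one point where it occurs. Let $Q_{a,c}$ be the convex hull of the chosen points at which $\chi_a=c$. This set is compact, and $\chi_a=c$ throughout it.

For a complete tuple $\gamma$ that occurs, let $z_\gamma$ be the lexicographic minimum of the nonempty compact set $\bigcap_aQ_{a,\gamma_a}$. The set $Z$ of points lexicographically smaller than $z_\gamma$ is convex and misses this intersection.

Helly's theorem states that a finite family of convex sets in $\mathbb R^r$ with empty intersection has a subfamily of at most $r+1$ sets with empty intersection. Apply it to $Z$ and the sets $Q_{a,\gamma_a}$. The subfamily must contain $Z$, because the other sets share a point. Enlarging it if necessary, we find $S$ with $|S|=r$ such that $z_\gamma$ is the lexicographic minimum of $\bigcap_{a\in S}Q_{a,\gamma_a}$.

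The pair $(S,(\gamma_a)_{a\in S})$ thus determines $z_\gamma$. It then determines $\gamma$, since $\gamma_a=\chi_a(z_\gamma)$ for all $a$. There are at most $\sum_{|S|=r}\nu(S)$ such pairs. □

A *stage-$i$ family on $\mathbb R^r$* is a list of at most $r$ labelings of the form $z\mapsto I_{j_a,i}(\phi_a(z))$, where each $\phi_a:\mathbb R^r\to\mathbb R^m$ is affine. The states $j_a$ may repeat. These maps are labelings by Lemma 1(b). Let $K_i(r)\ge1$ be the largest number of tuples produced by such a family.

We use the following consequence of Bellman's principle:

(∗) The active set $I_{j,i}(x)$ consists of a subset of the $q$ current rows, together with the sets $I_{k,i+1}(y)$ for the successors $k$, where $y=A_{j,i}x+B_{j,i}u_i^*(x,j)$.

**Lemma 3.** *Let Assumption 1 hold.*

*(a) We have $K_n(r)\le\kappa^r$. For $i<n$ and $r^+=(p+1)r$,*
$$K_i(r)\le\kappa^r(3l)^{r^+}K_{i+1}(r^+).$$

*(b) For $i<n$ and any set of exogenous states $k$, at most $3l^dK_{i+1}(d)$ tuples $(I_{k,i+1}(y))_k$ occur as $y$ ranges over $\mathbb R^m$.*

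*Proof.* (a) Fix a stage-$i$ family on $\mathbb R^r$. The current rows of its members can be tight in at most $\kappa^r$ ways. This proves the claim for $i=n$.

For $i<n$, introduce a free variable $v_a\in\mathbb R^p$ for each member of the family. On the space $\mathbb R^{r^+}$ of points $(z,v_1,\dots,v_r)$, define
$$
\chi_{a,k}=I_{k,i+1}\big(A_{j_a,i}\phi_a(z)+B_{j_a,i}v_a\big),\qquad k\text{ a successor of }(i,j_a).
$$
There are $L\le rl$ such labelings. By (∗), the successors' active sets at $z$ are the values of these labelings at the point with $v_a=u_i^*(\phi_a(z),j_a)$. It therefore suffices to count their tuples over the whole of $\mathbb R^{r^+}$.

Any $r^+$ or fewer of them form a stage-$(i+1)$ family on $\mathbb R^{r^+}$. If $L\le r^+$, they produce at most $K_{i+1}(r^+)$ tuples. Otherwise Lemma 2 gives at most $\binom L{r^+}K_{i+1}(r^+)$ tuples, and
$$\binom L{r^+}\le\Big(\frac{eL}{r^+}\Big)^{r^+}\le(3l)^{r^+}.$$

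(b) The tuple is unchanged when $y$ is multiplied by a positive number. The point $y=0$ accounts for at most one tuple. Choose a nonzero point for each other tuple, and a linear functional that vanishes at none of these points. After scaling, the points lie on the two hyperplanes where the functional equals $\pm1$.

Each hyperplane has dimension $d$ and carries at most $l$ labelings. It contributes at most $l^dK_{i+1}(d)$ tuples: by Lemma 2 if there are at least $d$ labelings, and directly otherwise. The total is at most $2l^dK_{i+1}(d)+1$. □

*Proof of Theorem 1(ii).* Put $h=n-i$. If $h=0$, there are at most $\kappa$ active sets. If $h\ge1$, then (∗) and Lemma 3(b) give $n_{j,i}\le3\kappa l^dK_{i+1}(d)$. It remains to show that
$$
3\kappa l^dK_{i+1}(d)\le\bar N_h.\tag{5}
$$

Suppose first that $b=p+1$, and put $r_t=d(p+1)^{t-1}$. Iterating Lemma 3(a) gives
$$
K_{i+1}(d)\le\kappa^{r_1+\dots+r_h}(3l)^{r_2+\dots+r_h}.
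$$
Since $r_1=d$ and $r_1+\dots+r_h=E_h$, inequality (5) follows.

Suppose next that $b=d$. By induction on $h$, each member of a stage-$(i+1)$ family takes at most $\bar N_{h-1}$ values. Hence $K_{i+1}(d)\le\bar N_{h-1}^d$, and
$$
3\kappa l^d\bar N_{h-1}^d=3\kappa(3\kappa l)^{d+dE_{h-1}}=\bar N_h .\qquad\square
$$

*Proof of Proposition 1.* By (∗), the successor tuple of every active set that occurs survives Step 2. Step 3 tests whether $\mathcal C_I^\circ$ is nonempty, so it keeps exactly the active sets that occur. Step 2 tests several systems $\mathcal C^\circ_{I_k}$ with a shared state variable. All these systems are homogeneous, so each strict inequality can be replaced by a slack of at least one. Each test is then a linear program.

Put $h=n-i$. By Lemma 3(b) and (5), each retained list has at most $\bar N_h/\kappa$ tuples. Step 2 needs at most $l\bar N_h^2$ tests, and Step 3 needs at most $\bar N_h$.

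For fixed $m,p,q,n$, the tree has $O(l^n)$ nodes, so each program has polynomial size. The linear hull of $\mathcal C_I$ can also be found by linear programming. Its projection onto $(x,w)$ is the graph of the linear law for $w^*$ on the span of $R_I$, from which $M$ and $N$ follow. □

*Proof of Corollary 1.* Here $\kappa=4$, with $b=1$ for $m=2$ and $b=2$ for $m\ge3$. Part (i) follows from Theorems 1 and 2.

In part (ii) we have $l\ge4$, so
$$12(12l)^{d(2^n-1)}\le(12l)^{d2^n}\le l^{3d2^n}.$$
Since $2^n-2\ge2^{n-1}$, the quantity (3) is at least $(2\lfloor l/4\rfloor)^{d2^{n-1}}$. Finally, $2\lfloor l/4\rfloor\ge l^{1/3}$ for $l\ge4$. □

*Proof of Corollary 2.* Add $\varepsilon\|u\|^2$ to every stagewise cost. Each objective $\Phi$ becomes strongly convex in $w$, so Assumption 1 holds. Let $w^\varepsilon(x)$ be the optimal plan and $I^\varepsilon(x)$ its active set.

For fixed $x$ and $I$, the set of $\varepsilon>0$ with $I^\varepsilon(x)=I$ is a projection of a semialgebraic set. By the Tarski–Seidenberg theorem, it is a finite union of points and intervals. Hence $I^\varepsilon(x)$ takes a constant value $I^0(x)$ for all small $\varepsilon$.

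On any finite set of states, $I^0$ agrees with $I^\varepsilon$ for all small $\varepsilon$. It follows from Theorem 1(ii) and Lemma 1(b) that $I^0$ takes at most $\bar N_{n-i}$ values and that its level sets are convex cones.

Let $w^0(x)$ be the optimal plan of the original problem that has the smallest norm $(\mathbb E\sum_t\|u_t\|^2)^{1/2}$. The norm of $w^\varepsilon(x)$ is at most that of $w^0(x)$, and every cluster point of $w^\varepsilon(x)$ as $\varepsilon\to0$ is optimal. Thus $w^\varepsilon(x)\to w^0(x)$. Additivity and positive homogeneity on each level set of $I^0$ pass to the limit. So $w^0$ is linear there, and $J$ is quadratic. □

## Appendix B: Construction for Theorem 2

In this appendix, subscripts on $u$ and $y$ denote coordinates. We write $\Pi(t)=\min\{1,\max\{0,t\}\}$.

The idea is to build two convex value functions whose difference oscillates many times. One stage of minimization multiplies the oscillations by composing this difference with a function of its own derivative.

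Call a pair $(f,g)$ of functions on $\mathbb R$ *regular* if both are convex, both have Lipschitz derivatives, and $f'=g'$ outside $(0,1)$. Say that a function $\psi$ *has $H$ humps* if $[0,1]$ contains $H$ triples $t^-<t<t^+$ such that the open intervals $(t^-,t^+)$ are pairwise disjoint and
$$\psi(t)>\max\{\psi(t^-),\psi(t^+)\}.$$

For an integer $L\ge1$, put
$$f^{[L]}(t)=\sum_{c=0}^{L-1}f(Lt-c).$$
If $(f,g)$ is regular and $f-g$ has $H$ humps, then $(f^{[L]},g^{[L]})$ is regular and its difference has $LH$ humps. Indeed, on $[c/L,(c+1)/L]$ only the $c$th term of the difference varies.

**Lemma 4.** *Let $(F,G)$ be regular, let $F-G$ have $H\ge1$ humps, and let $\rho\ge0$ be an integer. For $t\in\mathbb R$ and $u\in[0,1]^\rho$, put $u_0=t$ and*
$$
\Psi(t,u)=\sum_{a=1}^{\rho}\varepsilon^{2a-2}\Big[F(u_{a-1}-\varepsilon\Gamma u_a)+G(u_{a-1}+\varepsilon\Gamma u_a)+\frac\varepsilon2(u_a+1)^2\Big].
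$$
*There are $\Gamma>0$ and $\varepsilon>0$ such that*
$$
F^+(t)=\min_u\{\Psi(t,u)+\varepsilon^{2\rho}F(u_\rho)\},\qquad
G^+(t)=\min_u\{\Psi(t,u)+\varepsilon^{2\rho}G(u_\rho)\}
$$
*form a regular pair and $F^+-G^+$ has $(2H)^\rho H$ humps.*

*Proof.* For $\rho=0$ we have $(F^+,G^+)=(F,G)$, so let $\rho\ge1$. Both objectives are jointly convex, are strongly convex in $u$, and have Lipschitz gradients. Their minimizers $u^F(t)$ and $u^G(t)$ are therefore unique and Lipschitz in $t$. The functions $F^+$ and $G^+$ are convex. By the envelope theorem, their derivatives are $\partial_t\Psi$ evaluated at the minimizers, and so are Lipschitz.

*Step 1: the limiting map.* Put $\Delta=F-G$ and $\tau=\Delta'$. By the mean value theorem, each hump contains a point where $\tau>0$ followed by a point where $\tau<0$. Choose $\Gamma$ so that $\Gamma\tau\ge2$ at the $H$ positive points, and define
$$T(t)=\Pi(\Gamma\tau(t)-1).$$
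Since $\tau(0)=0$, the map $T$ takes the values $0,1,0,\dots,1,0$ at points $0=t_0<t_1<\dots<t_{2H}<1$.

On each interval $[t_{\nu-1},t_\nu]$, the first time at which $T$ reaches a level $s\in[0,1]$ is strictly monotone in $s$. This correspondence carries the humps of any function $\psi$ to humps of $\psi\circ T$ within that interval. Composition with $T$ thus multiplies the number of humps by $2H$. Writing $T^\rho$ for the $\rho$-fold iterate, we conclude that $\Delta\circ T^\rho$ has $(2H)^\rho H$ humps.

*Step 2: the minimizers.* The partial derivative of either objective with respect to $u_a$ is
$$
\varepsilon^{2a-1}\Big[u_a+1-\Gamma F'(u_{a-1}-\varepsilon\Gamma u_a)+\Gamma G'(u_{a-1}+\varepsilon\Gamma u_a)\Big]+\varepsilon^{2a}R_a .
$$
Here $R_a=F'(u_a-\varepsilon\Gamma u_{a+1})+G'(u_a+\varepsilon\Gamma u_{a+1})$ for $a<\rho$, and $R_\rho$ is $F'(u_\rho)$ or $G'(u_\rho)$. These terms are bounded for $\varepsilon\le1$ and $u\in[0,1]^\rho$.

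Since $F'$ and $G'$ are Lipschitz, the partial derivative equals
$$\varepsilon^{2a-1}\big[u_a+1-\Gamma\tau(u_{a-1})+O(\varepsilon)\big],$$
uniformly in $t\in\mathbb R$ and $u\in[0,1]^\rho$. Both minimizers therefore satisfy
$$
u_a=\Pi\big(\Gamma\tau(u_{a-1})-1+O(\varepsilon)\big),\qquad a=1,\dots,\rho.\tag{6}
$$
As $T$ is Lipschitz, $u^F_\rho(t)$ and $u_\rho^G(t)$ converge uniformly to $T^\rho(t)$ as $\varepsilon\to0$.

Moreover, for small $\varepsilon$, equation (6) gives $u_a=0$ whenever $\tau(u_{a-1})=0$. Since $\tau$ vanishes outside $(0,1)$, and in particular at $0$, we obtain $u^F(t)=u^G(t)=0$ for all $t\notin(0,1)$.

*Step 3: the difference.* Evaluating each objective at the minimizer of the other gives
$$
\Delta(u^F_\rho(t))\le\varepsilon^{-2\rho}\big(F^+(t)-G^+(t)\big)\le\Delta(u^G_\rho(t)).
$$
For small $\varepsilon$, the middle term equals $\Delta(0)$ outside $(0,1)$, so the pair is regular. The middle term also converges uniformly to $\Delta\circ T^\rho$. The humps of the limit are specified by finitely many strict inequalities, so they persist for small $\varepsilon$. □

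*Proof of Theorem 2.* Put $L=\lfloor l/(2b)\rfloor$ and $L_0=\lfloor l/(2d)\rfloor$. Both are at least one.

We describe the instance on the slice $x=(y,1)$, $y\in\mathbb R^d$, where the constraint is $u\in[0,1]^p$. All transitions will be affine, and all costs will be nonnegative combinations of squares of affine functions. Multiplying the constant terms by $x^{(m)}$, which the dynamics keep fixed, puts the instance in the form (1). An action coordinate not mentioned at a stage costs $u_a^2$ and does not enter the dynamics. Exogenous states not used at a stage receive probability zero and copy the data of a used state.

At each stage $i\ge1$, each used exogenous state has a *type*, $f$ or $g$, and a *reading* $t$, which is an affine function of $y$. We construct regular pairs $(f_h,g_h)$ such that the value function of this state is $f_{n-i}(t)$ or $g_{n-i}(t)$, according to its type. The readings at a stage are specified when the preceding stage is constructed.

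*Stage $n$.* The costs of the two types are the minimands in
$$
f_0(t)=\min_{0\le u_1\le1}\tfrac16(3t-1-u_1)^2,\qquad
g_0(t)=\min_{0\le u_1\le1}\big\{\tfrac12(t-u_1)^2+(t-\tfrac12)^2\big\}.
$$
Differentiation gives $f_0'(t)-g_0'(t)=\Pi(t)-\Pi(3t-1)$. This is positive on $(0,\frac12)$, negative on $(\frac12,1)$, and zero elsewhere. So the pair is regular, and $f_0-g_0$ has $H_0=1$ hump.

*Stages $1\le i<n$.* Put $h=n-i$, and suppose that $f_{h-1}-g_{h-1}$ has $H_{h-1}$ humps. Apply Lemma 4 with $F=f_{h-1}^{[L]}$, $G=g_{h-1}^{[L]}$ and $\rho=b-1$ to obtain $\Gamma$ and $\varepsilon$. From a state with reading $t$, the next endogenous state is
$$(t,u_1,\dots,u_{b-1},0,\dots,0)\in\mathbb R^d .$$
This is possible because $b-1\le p$ and $b\le d$.

Stage $i+1$ uses $2bL\le l$ exogenous states. They are indexed by $a\in\{1,\dots,b\}$, by $c\in\{0,\dots,L-1\}$, and by their type. The table gives their readings and their transition weights from a stage-$i$ state.

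| State at stage $i+1$ | Reading | Weight |
|---|---|---|
| $a<b$, type $f$ | $L(y_a-\varepsilon\Gamma y_{a+1})-c$ | $\varepsilon^{2a-2}$ |
| $a<b$, type $g$ | $L(y_a+\varepsilon\Gamma y_{a+1})-c$ | $\varepsilon^{2a-2}$ |
| $a=b$, either type | $Ly_b-c$ | $\varepsilon^{2b-2}$ if the two states have the same type, and $0$ otherwise |

The total weight $Z$ is the same from both types. Let the transition probabilities be the weights divided by $Z$, and let the stage cost be
$$\frac1{2Z}\sum_{a=1}^{b-1}\varepsilon^{2a-1}(u_a+1)^2 .$$
The Bellman equation then gives $f_h=F^+/Z$ and $g_h=G^+/Z$. By Lemma 4, this pair is regular and its difference has $H_h$ humps, where $2H_h=(2LH_{h-1})^b$. Hence
$$
2H_{n-1}=2^{b^{n-1}}L^{\,b+b^2+\dots+b^{n-1}},\tag{7}
$$
where the exponent of $L$ is zero if $n=1$.

*Stage 0: transition probabilities.* Stage 1 uses $2dL_0\le l$ states. They have both types and the readings $L_0y_a-c$, for $1\le a\le d$ and $0\le c<L_0$. From the initial exogenous state, move to each state of type $f$ with weight $\omega>0$ and to each state of type $g$ with weight one.

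Now put $F=f_{n-1}^{[L_0]}$ and $G=g_{n-1}^{[L_0]}$. The expected cost-to-go at a stage-1 state $z\in\mathbb R^d$ is
$$W(z)=\sum_{a=1}^d\psi(z_a),$$
where $\psi$ is a positive multiple of $\omega F+G$. By Theorem 1(i), applied from stage 1 onward, $F'$ and $G'$ are piecewise affine with finitely many pieces.

Put $M=2L_0H_{n-1}$. The function $\tau=F'-G'$ vanishes at $0$ and has alternating nonzero signs at $M$ points of $(0,1)$. Let $\zeta_\nu$ be the last zero of $\tau$ before the $\nu$th of these points. The numbers $\zeta_\nu$ are distinct.

Choose a small open interval $U_\nu\subset(0,1)$ with left endpoint $\zeta_\nu$ on which $F'$ and $G'$ are affine. On $U_\nu$, the function $\tau$ is a nonzero affine function with root $\zeta_\nu$. The $M$ pairs of affine expressions for $(F',G')$ are therefore distinct. Avoiding finitely many values of $\omega$, we can make the affine expressions $\ell_1,\dots,\ell_M$ for $\psi'$ on $U_1,\dots,U_M$ distinct as well. Their slopes $\ell_\nu'$ are nonnegative, because $\psi$ is convex.

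*Stage 0: cost and dynamics.* Let the cost be $\frac12(u_1-\frac12)^2$ and the next state be $z=y+\beta u_1$, where $\beta\in\mathbb R^d$. For $\boldsymbol\nu\in\{1,\dots,M\}^d$, define
$$
\Lambda_{\boldsymbol\nu}(z)=\frac12-\sum_{a=1}^d\beta_a\,\ell_{\nu_a}(z_a).
$$
Two of these affine functions coincide only when $\beta$ lies in a proper subspace. Choose $\beta$ outside these finitely many subspaces, and so small that $|\beta'\nabla W|<\frac12$ on $[0,1]^d$.

Take $z\in\prod_aU_{\nu_a}$ and $y=z-\beta\Lambda_{\boldsymbol\nu}(z)$. At the initial state $y$, the action $u_1=\Lambda_{\boldsymbol\nu}(z)$ lies in $(0,1)$ and satisfies the first-order condition, so it is optimal. The affine map $z\mapsto y$ has determinant
$$1+\sum_a\beta_a^2\,\ell'_{\nu_a}\ge1,$$
so these initial states fill an open set. On this set, $u_1^*$ is the affine function whose graph is the hyperplane
$$\{(y,u_1):\ u_1=\Lambda_{\boldsymbol\nu}(y+\beta u_1)\}.$$
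The invertible change of variables $(y,u_1)\mapsto(y+\beta u_1,u_1)$ sends this hyperplane to the graph of $\Lambda_{\boldsymbol\nu}$. The $M^d$ affine laws are therefore distinct.

On the same open sets, the envelope theorem gives $\nabla_yJ_0=\nabla W(z)$, and so $u_1^*=\frac12-\beta'\nabla_yJ_0$. The $M^d$ quadratic expressions for $J_0$ are thus distinct too.

*Counting.* A nonempty open set is not covered by finitely many zero sets of nonzero polynomials. Any finite cover of either kind in the theorem must therefore use each of the corresponding $M^d$ expressions. By (7),
$$
M^d=2^{\,d\,b^{n-1}}L_0^{\,d}\,L^{E_n-d},
$$
which is (3). □
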